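\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath,a4wide}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newcommand{\Exp}{{\mathbb E}}
\newcommand{\cW}{{\cal W}}
\newcommand{\An}{{\rm An}}
\newcommand{\res}{{\rm res}}

\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Ex}{Example}

\title{Merging entire distributions via\\ causal graphs of low capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that we have data on some randomly drawn pairs among $n$ variables and want the joint distribution of a further pair. Janzing (2018) proposed to judge causal models by predictions of this kind, and gave VC bounds for single statistical properties such as an independence or a Gaussian correlation. We determine, up to a logarithmic factor, how many data sets are needed to predict the {\it entire} bivariate distribution when state spaces and mechanisms are unrestricted. For every DAG $G$, with or without hidden variables, the worst-case number lies between the orders $c(G)$ and $c(G)\log n$. The capacity $c(G)$ can be read off the d-separations with at most one conditioning variable.

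The upper bound holds simultaneously for all graphs and all their models, so the graph need not be known and the model need not be true. A model of low capacity that fits the training pairs within total variation $\delta$ fits most other pairs within $O(\delta\log n)$.

For colliderfree paths the answer is $\Theta(n\log n)$, and the upper bound extends to joint distributions of any number $r$ of variables, with tolerance $O(r\delta\log n)$. There are such paths on which maximum entropy needs $\Omega(n^2)$ data sets. The lower bounds use large finite state spaces, and we do not give an efficient search for the graph.
\end{abstract}

\section{Introduction}

A causal hypothesis is hard to check when no experiments are available. It does, however, constrain the relations between variables that were recorded in different studies \citep{Tsamardinos}. \citet{Janzing2018} turned this into a learning problem, developed further by \citet{JFV}. A set of jointly observed variables is a training point, a set that has not been observed jointly is a test point, and a causal model is a predictor. A model class of low VC dimension then generalizes from few data sets.

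Those bounds concern one statistical property at a time, and they rely on the class of predictors being finite or parametric. The example that motivates them promises more. For a chain $X\to Y\to Z$, the distributions $P_{XY}$ and $P_{YZ}$ yield all of $P_{XZ}$, whatever the mechanisms are. We ask how many randomly chosen data sets are needed for predictions of this strength. Counting parameters does not help, since a single mechanism already has infinitely many.

\paragraph{A capacity for every causal graph}
The variables that individually screen off $X_s$ from $X_t$ line up in a chain from $s$ to $t$. Let $c(G)$ be the number of these chains that cannot be prolonged at their last element. It lies between $n$ and $n(n-1)$, and it equals $2(n-1)$ for a colliderfree path. We prove the following, for variables with values in arbitrary standard Borel spaces.

\begin{enumerate}
\item A VC-type bound holds for entire bivariate distributions, with $O(c(G)\log n)$ in place of the VC dimension (Theorem~\ref{thm:main}). It is uniform over all DAGs and all their models, and it assumes nothing about the true distribution. The tolerance in total variation grows by a factor $O(\log n)$ from training to test.

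\item For colliderfree paths, the same bound holds for joint distributions of up to $r$ variables, with the factor $O(r\log n)$. The number of data sets does not depend on $r$ (Theorem~\ref{thm:path}).

\item For every $G$, every method needs $\Omega(c(G))$ bivariate data sets in the worst case, even if it knows $G$. For colliderfree paths it needs $\Omega(n\log n)$ (Theorem~\ref{thm:minimax}).
\end{enumerate}

\paragraph{What the causal model contributes}
\citet{Janzing2018} asks why one should pass through a causal model at all. The usual non-causal alternative is maximum entropy \citep{Mejia2022}, which \citet{Schkoda2024} take as their baseline. We exhibit a Markov chain on which maximum entropy needs $\Omega(n^2)$ data sets (Theorem~\ref{thm:maxent}). On the same chain, fitting a causal model of least capacity succeeds with $O(n\log n)$ data sets and no prior knowledge of the graph. This example and our other lower bounds use finite state spaces that grow with $n$. They say nothing about, for instance, binary variables.

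\paragraph{Relation to earlier work}
\citet{Gresele2022} study how marginal causal models constrain a joint one. For a known graph and a {\it fixed} list of observed sets, \citet{Lee2020} and \citet{Tikka2021} give sound identification algorithms, and \citet{Kivva2026} show that do-calculus is incomplete when the inputs are arbitrary marginals. Our question is how many {\it random} sets are needed before most others can be predicted. We are not aware of earlier nonparametric bounds on this number.

Several tools are borrowed. The identity in Section~\ref{sec:why} is of a type familiar from spectral learning \citep{Hsu2012} and proxy methods \citep{Miao2018}, and its iteration resembles the zigzags of \citet{Isbell1966}. We also use the greedy construction of spanners \citep{Althofer1993}, sample compression \citep{LW1986}, parity models as in \citet{Shpitser2006}, and the standard lower bound argument for prediction \citep{HLW1994}. The main new steps are Lemmas~\ref{lem:core} and~\ref{lem:count} and the matching lower bound for each graph.

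\vspace{0.3cm}
Section~\ref{sec:why} presents the basic phenomenon on four variables, and Section~\ref{sec:formal} fixes the setting. Section~\ref{sec:capacity} introduces the capacity, from which Section~\ref{sec:bounds} derives the generalization bounds. Section~\ref{sec:lower} contains the lower bounds.

\section{Why a chain predicts more than gluing suggests\label{sec:why}}

The gluing rule $P_{XYZ}=P_{XY}P_{Z|Y}$ needs the shared variable to lie between the other two. Consider a chain $X_1\to\cdots\to X_n$ and data sets that each contain one variable from the first half and one from the second. There are about $n^2/4$ such pairs, and the rule applies to no two of them. They are nevertheless highly redundant.

\begin{Ex}[a zigzag]\label{ex:zigzag}
Let $X_1\to X_2\to X_3\to X_4$ have finite state spaces, and write bivariate distributions as matrices. Suppose that $P_{13}$, $P_{23}$ and $P_{24}$ are known. By the Markov condition there are matrices $A$ and $C$ with
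\[
P_{13}=AP_{23},\qquad P_{24}=P_{23}C,\qquad P_{14}=AP_{23}C.
\]
The data need not determine $A$ or $C$. Still, the pseudoinverse $P_{23}^+$ gives
\[
P_{14}=P_{13}\,P_{23}^+\,P_{24},
\]
without any rank condition.
\end{Ex}

The three observed pairs form a walk $1,3,2,4$ that changes direction but stays between its end points. This restriction matters. The walk $2,1,3$ does not determine $P_{23}$, because $X_1$ may be independent of everything else.

We will see that every walk of the former kind works, and that errors only add up along it, however badly conditioned the matrices are. The main task is then to show that few random data sets supply a short walk for most test pairs.

\section{The formal setting\label{sec:formal}}

\subsection{Causal models and their errors}

We consider variables $X_1,\dots,X_n$, $n\geq2$, with values in standard Borel spaces, and identify them with the elements of $V:=\{1,\dots,n\}$. The marginal of $P$ on $S\subseteq V$ is $P_S$. Distances are in total variation, $\|P-Q\|:=\sup_A|P(A)-Q(A)|$. Throughout,
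\[
b:=\lfloor\log_2n\rfloor,\qquad \lambda:=8b+3.
\]

\begin{Def}[causal graph and model]
A causal graph is a finite DAG $G$ whose nodes include $V$. Its other nodes are hidden. A model of $G$ is the distribution of $(X_1,\dots,X_n)$ obtained by drawing each node from a Markov kernel given its parents. The kernels and the standard Borel state spaces of the hidden nodes are arbitrary.
\end{Def}

Let $P$ be the true distribution. The observed sets $S_1,\dots,S_k$ are drawn independently from a distribution $\mu$ on the subsets of $V$ with at least two elements. Put
\[
\Delta_S(P,Q):=\max_{\{s,t\}\subseteq S}\|P_{st}-Q_{st}\|.
\]
For a pair $S$, this is the distance between the two joint distributions.

\begin{Def}[empirical and expected error]
For a tolerance $\delta\geq0$, let
\[
L_\delta(Q):=\frac1k\,\big|\{j:\Delta_{S_j}(P,Q)>\delta\}\big|,\qquad
R_\delta(Q):=\mu\{S:\Delta_S(P,Q)>\delta\}.
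\]
\end{Def}

Total variation controls all statistical tests at once. If $\|P_S-Q_S\|\leq\delta$, then $Q$ predicts the rejection probability of any test on $m$ samples from $P_S$ up to $m\delta$.

\subsection{Screening chains}

Let $\An(A)$ consist of $A$ and its ancestors. We use the following form of d-separation \citep[Theorem~4.1]{Darwiche2009}. For disjoint sets $A,B,C$, restrict $G$ to $\An(A\cup B\cup C)$ and delete all arrows out of $C$. Then $C$ d-separates $A$ from $B$, written $A\perp B\,|\,C$, if and only if no undirected path joins $A$ to $B$ in the remaining graph.

\begin{Def}[screening chain]
Distinct $s,t\in V$ are linked if $G$ contains a colliderfree path between them. Their screening chain is then
\[
[s,t]:=\{s,t\}\cup\{z\in V\setminus\{s,t\}:\ s\perp t\,|\,z\}.
\]
We also set $[s,s]:=\{s\}$.
\end{Def}

Variables that are not linked are independent in every model. For linked $s,t$, let $\Gamma$ be the skeleton of $G$ on $\An(\{s,t\})$, and let $\Gamma_C$ be $\Gamma$ without the arrows out of $C$.

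\begin{Lem}[structure of screening chains]\label{lem:chain}
Let $\pi$ be a colliderfree path from $s$ to $t$. All elements of $[s,t]$ lie on $\pi$. List them as $s=z_0,\dots,z_m=t$ in the order of $\pi$. Then:
\begin{enumerate}
\item[(a)] For $0<i<m$, the nodes of $\pi$ before $z_i$ and those after $z_i$ lie in two different components of $\Gamma_{\{z_i\}}$. In particular, $z_i$ d-separates these two sets.
\item[(b)] $[z_i,z_j]=\{z_i,\dots,z_j\}$ for $i\leq j$.
\end{enumerate}
\end{Lem}

\begin{proof}
A separating node must block $\pi$, so it lies on $\pi$. All nodes of $\pi$ belong to $\An(\{s,t\})$. By the criterion above, $s$ and $t$ lie in different components of $\Gamma_{\{z_i\}}$. The two pieces of $\pi$ that remain after removing $z_i$ survive in this graph, which gives (a).

In (b), the inclusion $\supseteq$ follows from (a). For the converse, let $v\in V$ separate $z_i$ from $z_j$. Then $v$ lies on $\pi$ between them. If $i>0$, (a) gives $s\perp\{v,z_j\}\,|\,z_i$, hence $s\perp z_j\,|\,\{z_i,v\}$ by weak union. Contraction with $z_i\perp z_j\,|\,v$ yields $s\perp z_j\,|\,v$. If $j<m$, the same argument at the other end yields $s\perp t\,|\,v$. Thus $v\in[s,t]$.
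\end{proof}

By (b), the order does not depend on $\pi$, and we may regard $[s,t]$ as the word $z_0\cdots z_m$. By (a), the variables $X_{z_0},\dots,X_{z_m}$ form a Markov chain in every model of $G$.

We call the set $\cW$ of all these words the {\it chain system} of $G$. It is closed under reversal and under taking non-empty contiguous subwords. Each of its words is determined by its first and last letter.

\section{Capacity of causal graphs\label{sec:capacity}}

The words that start with $s$ form a tree with root $[s,s]$, in which a child arises by appending one letter. We call the leaves of this tree the maximal chains from $s$.

\begin{Def}[capacity]
The capacity $c(G)$ is the number of maximal chains from $s$, summed over $s\in V$. Further,
\[
h(G):=2(b+1)\,c(G).
\]
\end{Def}

The capacity depends only on the chain system and can be computed from $O(n^3)$ d-separation queries.

\begin{Ex}[some capacities]\label{ex:cap}
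The empty graph has capacity $n$, and a complete DAG has capacity $n(n-1)$. Now let $G$ be a tree on $V$ without colliders and with $\ell$ nodes of degree one. The maximal chains from $s$ are the paths to those of the $\ell$ nodes that differ from $s$. Hence $c(G)=\ell(n-1)$. In particular, a colliderfree path through $V$ has capacity $2(n-1)$.
\end{Ex}

\subsection{Merging along walks}

\begin{Lem}[zigzag inequality]\label{lem:zigzag}
Let the variables of $[s,t]$, $s\neq t$, form a Markov chain under both $P$ and $Q$. Consider a walk of $l$ steps from $s$ to $t$ that visits only elements of $[s,t]$, in any order. If $\|P_{uv}-Q_{uv}\|\leq\gamma$ for every step $\{u,v\}$, then
\[
\|P_{st}-Q_{st}\|\leq(2l+1)\gamma.
\]
\end{Lem}

\begin{proof}
For each $z$ on the walk, let $M_z$ be a Markov kernel from the state space of $X_z$ to that of $X_t$, with $M_t$ the identity. Let $Y_z$ be drawn from $M_z(\cdot|X_z)$. For a step $\{u,v\}$ with $u$ before $v$ in $[s,t]$, and a distribution $W$ of $(X_u,X_v)$, define
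\[
\res(W):=\big\|{\rm law}_W(X_u,Y_u)-{\rm law}_W(X_u,Y_v)\big\|.
\]
Markov kernels contract total variation, so
\begin{equation}\label{eq:lip}
|\res(W)-\res(W')|\leq2\|W-W'\|.
\end{equation}

Let $H_z$ be the law of $(X_s,Y_z)$ under $P$. Given $X_u$, the variable $X_s$ is independent of $Y_u$ and of $Y_v$. Therefore $H_u$ and $H_v$ arise from the two laws in $\res(P_{uv})$ by applying the same kernel $P(dx_s|x_u)$ to the first coordinate. Hence $\|H_u-H_v\|\leq\res(P_{uv})$, in whichever direction the walk takes this step. Since $H_s=P_s\otimes M_s$ and $H_t=P_{st}$,
\begin{equation}\label{eq:res}
\|P_s\otimes M_s-P_{st}\|\leq\sum_{{\rm steps}\ \{u,v\}}\res(P_{uv}).
\end{equation}

Now let $M_z$ be the conditional distribution of $X_t$ given $X_z$ under $Q$. Both laws in $\res(Q_{uv})$ then equal $Q_{ut}$, so \eqref{eq:lip} gives $\res(P_{uv})\leq2\gamma$. Finally, $\|Q_{st}-P_s\otimes M_s\|\leq\|Q_s-P_s\|\leq\gamma$.
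\end{proof}

For finite state spaces, the proof also provides an algorithm. Suppose that we have estimates $\hat P_{uv}$ with error at most $\delta$ for all steps. Finding kernels with $\res(\hat P_{uv})\leq2\delta$ is a linear program, and the true conditionals are feasible. By \eqref{eq:lip} and \eqref{eq:res}, every solution gives an estimate $\hat P_s\otimes M_s$ within $(4l+1)\delta$ of $P_{st}$.

\begin{Def}[spanning]
A set $B$ of pairs spans a linked pair $\{s,t\}$ if there is a walk from $s$ to $t$ inside $[s,t]$ with at most $4b+1$ steps, all of which belong to $B$. It spans an unlinked pair $\{s,t\}$ if each of $s$ and $t$ occurs in some pair of $B$.
\end{Def}

Let $Q$ and $Q'$ be models of graphs with the same chain system. Then
\begin{equation}\label{eq:span}
\|Q_e-Q'_e\|\leq\gamma\ \hbox{ for all } e\in B
\quad\Longrightarrow\quad
\|Q_e-Q'_e\|\leq\lambda\gamma\ \hbox{ for all $e$ spanned by $B$.}
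\end{equation}
For linked pairs this is Lemma~\ref{lem:zigzag}. For unlinked pairs both distributions are products, so their distance is at most $2\gamma$.

\subsection{Few pairs span all others}

An ordinary spanning forest is of no use here, because the walk for each pair must stay inside that pair's own chain. The following lemma shows that this requirement can be met at a logarithmic cost.

\begin{Lem}[small spanning sets]\label{lem:core}
Every set $H$ of pairs has a subset of size at most $h(G)$ that spans all pairs of $H$.
\end{Lem}

\begin{proof}
Go through the linked pairs of $H$ in order of increasing chain length. Keep a pair if it is not spanned by those kept so far, and let $B_0$ be the result. By Lemma~\ref{lem:chain}(b), all other pairs inside $[s,t]$ are treated before $\{s,t\}$. Hence
\begin{equation}\label{eq:essential}
\hbox{no $e\in B_0$ is spanned by $B_0\setminus\{e\}$.}
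\end{equation}

For a chain $[s,t]$, where $s=t$ is allowed, consider the graph on $[s,t]$ whose edges are the pairs of $B_0$ inside $[s,t]$. Let $N_j(s,t)$ be the set of its vertices at distance at most $2j$ from $t$. Define the rank
\[
\rho(s,t):=\max\{j\geq0:\ |N_j(s,t)|\geq2^j\}\in\{0,\dots,b\}.
\]
The rank cannot decrease when the chain is prolonged at the end $s$.

Consider the ordered pairs $(s,t)$ with $\{s,t\}\in B_0$. Let $s^+$ be the second letter of $[s,t]$, and give $(s,t)$ the label $\rho(s^+,t)$. Call $(s,t)$ a {\it repetition} if there is an inner element $u$ of $[s,t]$ such that $\{s,u\}\in B_0$ and $(s,u)$ has the same label.

Along a maximal chain from $s$, the pairs $(s,t)$ that are not repetitions have distinct labels. Their total number is therefore at most $(b+1)c(G)$.

Now let $(s,t)$ be a repetition with witness $u$ and label $j$. The chain $[s,u]$ also has second letter $s^+$, so both $N_j(s^+,u)$ and $N_j(s^+,t)$ have at least $2^j$ elements. These two sets are disjoint. Otherwise, the step $\{s,u\}$ followed by at most $4j$ steps inside $[s^+,t]$ would lead from $s$ to $t$, contradicting \eqref{eq:essential}. Both sets lie in $N_{j+1}(s,t)$, since $u$ is reached from $t$ in two steps via $s$. Therefore
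\[
\rho(s,t)\geq j+1>\rho(s^+,t).
\]
Along a maximal chain from $t$, the function $\rho(\cdot,t)$ increases at most $b$ times. So there are at most $b\,c(G)$ repetitions.

Altogether $|B_0|\leq(2b+1)c(G)$. To span the unlinked pairs, add one pair of $H$ for each variable that occurs in $H$. This adds at most $n\leq c(G)$ pairs.
\end{proof}

\subsection{Counting chain systems}

To treat an unknown graph we must count hypotheses. A chain system can have $n^2$ words even when its capacity is linear in $n$, but it has a short description.

\begin{Lem}[number of chain systems]\label{lem:count}
At most $(n+1)^{13c}$ chain systems on $V$ have capacity $c$.
\end{Lem}

\begin{proof}
For $w\in\cW$, let $d_+(w)$ and $d_-(w)$ be the numbers of letters that can be appended and prepended to $w$ within $\cW$. The number of leaves of a rooted tree is one plus the sum, over its inner nodes, of the number of children minus one. Together with reversal, this gives
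\begin{equation}\label{eq:branch}
\sum_{w\in\cW}\max\{d_\pm(w)-1,0\}\leq c.
\end{equation}
Call $w$ branching if $d_+(w)\geq2$, and let $x,y$ denote single letters. We apply \eqref{eq:branch} three times. There are at most $c$ branching words. Hence $\cW$ has at most $2c$ words $xw$ with $w$ branching, and at most $3c$ words $xwy$ with $w$ branching.

Record the following three lists:
\begin{enumerate}
\item the words of length two, of which there are at most $c$;
\item the first and last letter of each of the $c$ words with $d_+=0$;
\item for each $xwy\in\cW$ with $w$ branching, the triple of $x$, the last letter of $w$, and $y$.
\end{enumerate}
There are at most $(n^2+1)^{2c}(n^3+1)^{3c}\leq(n+1)^{13c}$ possible records.

The record determines $\cW$ by induction on the length. Suppose that all words of length at most $j$ are known, where $j\geq2$, and let $xw$ be one of length $j$. The extensions of $w$ are known, and $xw$ is the only word with its first and last letter. If $w$ is branching, the third list gives the extensions of $xw$. If $w$ is not branching, then either $xw$ appears in the second list and has no extension, or it is extended by the unique letter that extends $w$.
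\end{proof}

\section{Generalization bounds\label{sec:bounds}}

\subsection{Arbitrary graphs}

\begin{Thm}[generalization bound for bivariate distributions]\label{thm:main}
Fix any $P$, any $\mu$, a tolerance $\delta\geq0$ and $\eta\in(0,1)$. With probability at least $1-\eta$, the following holds simultaneously for all causal graphs $G$ with $h:=h(G)\leq k$ and all models $Q$ of $G$:
\begin{equation}\label{eq:main}
R_{(4\lambda+1)\delta}(Q)\ \leq\ L_\delta(Q)+\sqrt{2\xi L_\delta(Q)}+5\xi,
\qquad
\xi:=\frac{h\left(\ln\frac kh+6\right)+\ln\frac1\eta}{k}.
\end{equation}
\end{Thm}

\begin{proof}
Since $P$ need not be a model of $G$, we cannot apply \eqref{eq:span} to $P$ and $Q$. We instead compare $Q$ with one of finitely many reference models.

{\it Reference models.}
Let $\cW$ be a chain system and $B$ a set of pairs. Suppose that some model of some graph with chain system $\cW$ is within $\delta$ of $P$ on all pairs of $B$. Fix one such model $Q^*$, independently of the sample. Let $E(\cW,B)$ be the collection of all sets $S$ such that $B$ spans every pair in $S$ and
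\[
\Delta_S(P,Q^*)\leq(2\lambda+1)\delta.
\]
If no such model exists, let $E(\cW,B)$ be empty. For $J\subseteq\{1,\dots,k\}$, let $B_J$ consist of all pairs contained in some $S_j$ with $j\in J$.

{\it A union bound.}
Fix $\cW$ of capacity $c$ with $h=2(b+1)c\leq k$, and fix $J$ with $|J|\leq h$. Let $p$ be the $\mu$-probability of the complement of $E(\cW,B_J)$, and let $Z$ count the $j\notin J$ with $S_j\notin E(\cW,B_J)$. Given $(S_j)_{j\in J}$, the variable $Z$ is binomial with parameters $k-|J|$ and $p$. By the Chernoff bound, with probability at least $1-e^{-k\xi}$,
\[
(k-|J|)\,p\leq Z+\sqrt{2(k-|J|)\,p\,k\xi}.
\]
Since $|J|\leq h\leq k\xi$, this implies
\begin{equation}\label{eq:chernoff}
p\leq Z/k+\xi+\sqrt{2\xi p}.
\end{equation}
There are at most $(ek/h)^h$ choices of $J$. By Lemma~\ref{lem:count} and $n+1\leq2^{b+1}$, the probability that \eqref{eq:chernoff} fails for some $\cW$ and $J$ is at most
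\[
\sum_{c\geq1}2^{13(b+1)c}\,e^{-10(b+1)c}\,\eta\ \leq\ \eta\sum_{c\geq1}2^{-c}=\eta.
\]
Assume from now on that it never fails.

{\it Reduction of an arbitrary model.}
Let $Q$ be a model of $G$, with chain system $\cW$, and let $F$ be the set of $j$ with $\Delta_{S_j}(P,Q)\leq\delta$. By Lemma~\ref{lem:core}, there is $J\subseteq F$ with $|J|\leq h$ such that $B_J$ spans all pairs of $B_F$. The reference model $Q^*$ for $(\cW,B_J)$ exists, because $Q$ is a candidate.

The models $Q$ and $Q^*$ differ by at most $2\delta$ on the pairs of $B_J$. By \eqref{eq:span},
\begin{equation}\label{eq:close}
\Delta_S(Q,Q^*)\leq2\lambda\delta\quad\hbox{whenever $B_J$ spans every pair in $S$.}
\end{equation}
This has two consequences. First, $S_j\in E(\cW,B_J)$ for all $j\in F$, so $Z/k\leq L_\delta(Q)$. Second, $\Delta_S(P,Q)\leq(4\lambda+1)\delta$ for all $S\in E(\cW,B_J)$, so $R_{(4\lambda+1)\delta}(Q)\leq p$.

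For non-negative numbers, $p\leq\alpha+\beta\sqrt p$ implies $p\leq\alpha+\beta\sqrt\alpha+\beta^2$. Applying this to \eqref{eq:chernoff} with $\alpha=L_\delta(Q)+\xi$ and $\beta=\sqrt{2\xi}$ gives \eqref{eq:main}.
\end{proof}

The theorem justifies the following procedure, which is not given a graph.
\begin{enumerate}
\item Estimate the bivariate distributions in each data set up to an error $\delta$.
\item Among all causal models that are within $\delta$ of all these estimates, choose one whose graph has least capacity.
\item Use its marginals as predictions for unobserved pairs.
\end{enumerate}
Suppose that step 1 succeeds and that $P$ is a model of an unknown graph $G_0$. Then $P$ is a candidate in step 2. The chosen model $Q$ therefore has $L_{2\delta}(Q)=0$ and a graph of capacity at most $c(G_0)$. Since $\xi$ increases with $h\leq k$, we obtain for $\varepsilon\leq1/2$ that
\[
k=O\left(\frac{c(G_0)\log n\,\log(1/\varepsilon)+\log(1/\eta)}{\varepsilon}\right)
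\]
data sets suffice, with probability $1-\eta$, for an error $O(\delta\log n)$ on all but a $\mu$-fraction $\varepsilon$ of the test sets. The state spaces and the desired precision affect only the sample size needed {\it within} each data set.

\subsection{Paths and larger sets}

For the colliderfree paths of \citet{Janzing2018}, we can predict joint distributions of any number of variables.

\begin{Thm}[generalization bound for paths]\label{thm:path}
Let $\mu$ be supported on sets of at most $r$ variables, and define $L_\delta$ and $R_\delta$ with $\|P_S-Q_S\|$ in place of $\Delta_S(P,Q)$. Then Theorem~\ref{thm:main} holds simultaneously for all colliderfree paths through $V$ and all their models, with
\[
h=4(b+1)(n-1)
\]
and with the factor $4\lambda+1$ replaced by $8(r-1)\lambda+1$.
\end{Thm}

\begin{proof}
Let $Q$ and $Q^*$ be Markov chains on variables $1,\dots,m$, with transition kernels $K_i$ and $K_i^*$, whose consecutive pairs differ by at most $\gamma$. Then
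\[
\|Q_{1\dots i}-Q^*_{1\dots i}\|\leq\|Q_{1\dots i-1}-Q^*_{1\dots i-1}\|+\|Q^*_{i-1}\otimes K_i-Q^*_{i-1}\otimes K^*_i\|.
\]
The last term is at most $2\gamma$, as one sees by comparing both measures with $Q_{i-1}\otimes K_i$. Hence $\|Q-Q^*\|\leq2(m-1)\gamma$.

Two models with the chain system of a path are Markov chains in the same order on every $S$. So \eqref{eq:close} implies $\|Q_S-Q^*_S\|\leq4(r-1)\lambda\delta$. Define $E(\cW,B)$ as before, but with the distance condition $\|P_S-Q^*_S\|\leq(4(r-1)\lambda+1)\delta$. The rest of the previous proof is unchanged.
\end{proof}

\section{Lower bounds on the number of data sets\label{sec:lower}}

\subsection{A lower bound for each graph}

We first construct models that hide one bit from all pairs outside a given chain.

\begin{Lem}[parity models]\label{lem:parity}
Let $s,t$ be linked, and let $g:[s,t]\to\{0,1\}$ satisfy $g(s)\neq g(t)$. There are two models of $G$ on the same finite state spaces with the following properties. Their marginals on $\{s,t\}$ have disjoint supports. Their marginals on a pair $\{u,v\}$ coincide unless $u,v\in[s,t]$ and $g(u)\neq g(v)$.
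\end{Lem}

\begin{proof}
All sums are modulo 2. Let $A:=\An(\{s,t\})$, and let the nodes outside $A$ be constant. Attach one bit to each arrow within $A$, and a terminal bit to each of $s$ and $t$. The value of a node of $A$ consists of the bits of its outgoing arrows and its terminal bit, if any. Every node of $A$ thus owns at least one bit.

Given $\beta\in\{0,1\}^A$, let node $a$ draw its bits uniformly, subject to one equation: its own bits and those of its incoming arrows sum to $\beta_a$. This defines a model of $G$ in which all bits are jointly uniform on the solutions of these $|A|$ equations.

The marginal on a pair $C$ is uniform on an affine subspace. This subspace is defined by those sums of equations that involve only bits owned by $C$. The sum over $K\subseteq A$ involves the arrows with exactly one end in $K$ and the terminal bits in $K$. Call a component $K$ of $\Gamma_C$ {\it visible} if $K\cap\{s,t\}\subseteq C$. The relevant sums are then exactly those over unions of visible components. So the marginal on $C$ depends on $\beta$ only through the sums $\sum_{a\in K}\beta_a$ for visible $K$, and changing one of these sums gives a disjoint support.

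Let $[s,t]=z_0\cdots z_m$, and let $\pi$ be a colliderfree path from $s$ to $t$. Let $y_i$ be the later of $z_{i-1}$ and $z_i$ in a fixed topological order of $G$.

\vspace{0.2cm}\noindent
{\bf Claim:} If $y_i$ lies in a visible component $K$ of $\Gamma_C$, then $C=\{z_p,z_q\}$ with $p<i\leq q$, and $K$ contains $y_{p+1},\dots,y_q$.

\vspace{0.2cm}
By symmetry, assume that $y:=y_i=z_i$. Then $y$ is not an ancestor of $s$, because a directed path from $y$ to $s$ would contain $z_{i-1}$ by Lemma~\ref{lem:chain}. As $\pi$ has no collider, it follows that $\pi$ enters $y$ through an arrowhead and is directed from $y$ to $t$.

The set $C$ contains a node $u$ of $\pi$ strictly before $y$. Otherwise the section of $\pi$ from $s$ to $y$ would survive in $\Gamma_C$, giving $s\in K\setminus C$. Likewise, $C$ contains a node $v$ of $\pi$ at or after $y$. Thus $C=\{u,v\}$.

Suppose that $u\notin[s,y]$. Then some path from $s$ to $y$ within $\An(\{s,y\})$ uses no arrow out of $u$. The node $v$ equals $y$ or descends from it, so none of its children lies in $\An(\{s,y\})$. The path therefore survives in $\Gamma_C$, and $s\in K\setminus C$, a contradiction.

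Suppose that $v\notin[y,t]$. Then $y\neq t$, and some simple path from $y$ to $t$ in $\Gamma$ uses no arrow out of $v$. Apart from $y$, it lies in the component of $t$ in $\Gamma_{\{y\}}$. By Lemma~\ref{lem:chain}(a) it avoids $u$. So $t\in K\setminus C$, again a contradiction.

Hence $u=z_p$ and $v=z_q$ with $p<i\leq q$. If $q=p+1$, we are done. Otherwise, the nodes of $\pi$ strictly between $u$ and $v$ form a non-empty connected set in $\Gamma_C$. If $y_q=v$, then $\pi$ enters $v$ through an arrowhead, as shown above, and this arrow joins $v$ to that set. The case $y_{p+1}=u$ is symmetric. This proves the claim.

\vspace{0.2cm}
For the first model take $\beta=0$. For the second, start from $0$ and add $g(z_{i-1})+g(z_i)$ to $\beta_{y_i}$ for each $i$. By the claim, a visible component either contains no $y_i$, or we have $C=\{z_p,z_q\}$ and it receives exactly the contributions with $p<i\leq q$. These sum to $g(z_p)+g(z_q)$. This proves the second property. For $C=\{s,t\}$ all components are visible, and the one containing the $y_i$ has sum $1$, which proves the first.
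\end{proof}

A {\it merging rule} receives the state spaces, $k$ pairs drawn from $\mu$ together with their exact marginals, and a further pair $S$ drawn from $\mu$. It returns a distribution, possibly at random, and it {\it fails} if this distribution has distance at least $1/2$ from $P_S$. Let $\varepsilon_k(G)$ be the infimum, over all rules, of the worst failure probability over all state spaces, all $\mu$ on pairs, and all models $P$ of $G$. The rule may depend on $G$.

\begin{Thm}[the capacity determines the number of data sets]\label{thm:minimax}
For every causal graph $G$ and every $k\geq1$,
\[
\frac16\min\left\{1,\frac{c(G)/7-1}{k+1}\right\}\ \leq\ \varepsilon_k(G)\ \leq\ \frac{2(b+1)\,c(G)}{k+1}.
\]
The upper bound holds even if every inexact answer counts as a failure. For a colliderfree path through $V$, one may replace $c(G)/7$ by $bn/4$, so that $\varepsilon_k(G)=\Theta(\min\{1,(n\log n)/k\})$ for $n\geq4$.
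\end{Thm}

\begin{proof}
{\it Upper bound.}
Return $Q_S$ for any model $Q$ of $G$ that reproduces the training marginals. By \eqref{eq:span}, this is exact whenever the training pairs span $S$. By Lemma~\ref{lem:core}, all but at most $h(G)$ of any $k+1$ pairs are spanned by the remaining ones. The bound follows from exchangeability.

{\it From shattering to failure.}
Call a set $F$ of pairs shattered if there are models $P^\sigma$, $\sigma\in\{0,1\}^F$, such that for each $e\in F$ the marginal $P^\sigma_e$ depends only on $\sigma_e$, and its two versions have disjoint supports. Given such an $F$, choose $d:=\min\{|F|,k+2\}$ of its pairs. Give $d-1$ of them the mass $1/(k+1)$ each, and the last one the remaining mass. Draw $\sigma$ uniformly.

The test pair is one of the first $d-1$ and is absent from the training sample with probability
\[
\frac{d-1}{k+1}\Big(1-\frac1{k+1}\Big)^k\geq\frac{d-1}{3(k+1)}.
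\]
In this case its bit is independent of the input of the rule. No distribution is closer than $1/2$ to both versions, so the rule fails with conditional probability at least $1/2$. It remains to find large shattered sets.

Suppose that $F$ consists of linked pairs and has the following property:
\begin{equation}\label{eq:bridge}
\hbox{for each $\{s,t\}\in F$, the other pairs of $F$ inside $[s,t]$ do not connect $s$ to $t$.}
\end{equation}
Apply Lemma~\ref{lem:parity} to $\{s,t\}$, with $g$ the indicator of the component of $s$. The two models agree on all other pairs of $F$. Run these constructions independently for all pairs of $F$, and let each node take the tuple of its values. This shows that $F$ is shattered.

{\it General graphs.}
Let $M$ be the number of maximal chains with at least two letters, so that $c(G)\leq M+n$. Colour the variables red or blue at random. Keep the pair $\{s,t\}$ if $[s,t]$ is a maximal chain from $s$, $s$ is red and $t$ is blue. Some colouring keeps at least $M/4$ pairs.

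Suppose that a kept chain $[s',t']$ lies inside a kept chain $[s,t]$. Since it cannot be prolonged at $t'$, this letter is an end of $[s,t]$. Since it is blue, $t'=t$. So $\{s,t\}$ is the only kept pair inside $[s,t]$ that contains $s$, and \eqref{eq:bridge} holds.

Moreover, $\lfloor n/2\rfloor\geq n/3$ disjoint pairs are shattered by models with constant variables. The larger of these two shattered sets has at least $(M+n)/7\geq c(G)/7$ elements.

{\it Paths.}
Number the first $2^b$ positions of the path by $0,\dots,2^b-1$. Let $F$ consist of the pairs whose binary expansions differ in exactly one digit. There are $b2^{b-1}\geq bn/4$ of them. Consider $\{x,x+2^j\}\in F$. Every other pair of $F$ inside its chain is shorter, so it changes a lower digit and preserves digit $j$. Hence \eqref{eq:bridge} holds.
\end{proof}

Sparsity alone is thus not enough. By Example~\ref{ex:cap}, a colliderfree tree with $\Omega(n)$ leaves needs $\Omega(n^2)$ data sets, although polytrees have VC dimension $O(n\log n)$ as predictors of conditional independence \citep{Janzing2018}.

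The same method shows that Theorem~\ref{thm:path} does not extend to all graphs of low capacity.

\begin{Ex}[triples in a tree with three arms]
Let three directed paths of length $m$ leave a common root, so that $n=3m+1$ and $c(G)=3(n-1)$. Consider the $m(m+1)/2$ triples that have one variable on each arm and whose depths sum to $m+2$. For each triple, let the root draw three uniform bits with a prescribed parity, and copy one bit down each arm as far as the triple's variable. Any other of these triples is deeper on some arm and sees at most two of the bits. The triples are therefore shattered, and predicting their entire distributions needs $\Omega(n^2)$ data sets.
\end{Ex}

\subsection{Comparison with maximum entropy}

Every distribution is a model of a complete DAG. Without causal restrictions, Theorem~\ref{thm:minimax} thus gives a worst case of $\Omega(n^2)$ data sets. Maximum entropy can need this many even when the truth is a chain.

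\begin{Thm}[maximum entropy on a chain]\label{thm:maxent}
Let $n$ be even, and let $\mu$ be uniform on the $n^2/4$ pairs with one variable from each half of $V$. There is a model $P$ of $X_1\to\cdots\to X_n$ on finite state spaces with the following property. For every set $H$ of such pairs, the maximum entropy distribution with marginals $(P_e)_{e\in H}$ has distance at least $1/2$ from $P$ on every such pair outside $H$. As a merging rule, it thus fails with probability at least $1-4k/n^2$.
\end{Thm}

\begin{proof}
Let $U,W\in\{-1,1\}$ be uniform with $\Exp[UW]=\theta>0$. Let the variables in the first half equal $U$ and those in the second half equal $W$. This is a Markov chain. Let $Q$ be the maximum entropy distribution on $\{-1,1\}^n$ for $H$, and let $\theta\to0$.

The density $1+\theta\sum_{\{i,j\}\in H}x_ix_j$ with respect to the uniform distribution has the required marginals. Its entropy falls short of $n\ln2$ by $|H|\theta^2/2+o(\theta^2)$. The deficit of $Q$ is no larger. Hence $Q$ tends to the uniform distribution, and by Taylor expansion and Parseval's identity its deficit equals
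\[
\Big(\frac12+o(1)\Big)\sum_{\emptyset\neq A\subseteq V}\Big(\Exp_Q\prod_{i\in A}X_i\Big)^2.
\]
The pairs of $H$ already contribute $|H|\theta^2$ to the sum. Therefore $\Exp_Q[X_sX_t]=o(\theta)$ for $\{s,t\}\notin H$. As there are finitely many $H$, we can fix $\theta$ such that all these expectations differ from $\theta$.

Now replace the system by $N$ independent copies, so that each variable consists of $N$ bits. By subadditivity of entropy and uniqueness of the maximizer, the maximum entropy distribution is $Q^{\otimes N}$. The distance between the $N$-fold products of two different distributions tends to $1$, so a large $N$ works for all $H$ and all pairs.
\end{proof}

\section{Conclusions}

The learning-theoretic view of causal models extends from single statistical properties to entire bivariate distributions, without parametric assumptions. The number of data sets needed is given, up to a logarithmic factor, by the number of maximal screening chains of the graph. For chains it is of order $n\log n$, while maximum entropy can need order $n^2$. The gain comes from walks that run back and forth along a chain, which the elementary gluing rule does not use.

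The guarantee holds for every model of low capacity that fits the data, so it certifies the model's predictions and leaves open whether its arrows are causally correct. Two further problems remain: to find the corresponding capacity for entire distributions of three or more variables in general graphs, and to decide whether a fitting model of low capacity can be found efficiently.

\end{document}
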